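# An Antidote to the Wrong Kind of Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A privately informed and possibly biased agent decides on a project that is either good or bad, and a court may punish him if it fails. Kuvalekar, Ramos, and Schneider (2023) show that better verifiable information can then lower welfare, even under the optimal law. We show that one additional verifiable test removes the problem: a normal signal with exponentially distributed precision. Suppose that signals are conditionally independent and that the maximum punishment may depend on the evidence. Then, alongside the test, no Blackwell improvement of the other verifiable information lowers welfare. The test depends only on the standard of proof. When punishments are committed in advance, we characterize all inconclusive tests that work for every private signal and every population with a given bound on the conflict of interest. Under a regularity condition, we also determine exactly which two-state institutions admit such a test.

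## 1 Introduction

A hospital that buys a better scanner gives its doctors better information, and it gives better evidence to anyone who later sues them. Kuvalekar, Ramos, and Schneider (2023), henceforth KRS, show that the second effect can dominate. A sharper record makes it harder to deter reckless agents without also chilling conscientious ones. Welfare can fall even though the law adjusts optimally.

This leaves a lawmaker in a difficult position. Whether an upgrade backfires depends on the prior, on the share of biased agents, and on the unverifiable information they hold. She is unlikely to know these things when the technology is chosen. Must she therefore treat each improvement with suspicion? Or can she arrange the record so that better evidence is never harmful?

We show that she can. We use the model of KRS with arbitrary conditionally independent signals and a maximum punishment that may depend on the evidence. Call an inconclusive verifiable test an *antidote* if, once it is on the record, no Blackwell improvement of the remaining verifiable information lowers welfare. Our main result is that a normal signal with exponentially distributed precision is an antidote (Proposition 1). Its mean precision depends only on the court's standard of proof. The same test works for every prior, every share of biased agents, and every unverifiable signal.

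The test does not work by making other information irrelevant. Under a preponderance standard it identifies the state with probability 3/4, which is the precision of the signals in the numerical example of KRS. In contrast, every inconclusive test with finitely many outcomes fails in some environment, however accurate it is. So does every normal signal of fixed precision (Proposition 2).

The driving force is that an exponential clock has no memory. Think of the test as a flow of evidence that stops at a random time. Adding an instant of evidence in advance is equivalent to ruling out an immediate stop. The *marginal* value of verifiable information is therefore proportional to the *total* value of the test. The first can be negative in KRS because a small change in beliefs can destroy the separation of types. The second is nonnegative because the test sometimes produces evidence strong enough to move both types in the right direction.

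Three further results show how far the idea extends.

- When punishments are committed, the antidotes for all populations with a given bound on the conflict of interest are exactly the tests that contain one particular exponential waiting time (Proposition 3).
- With two states, a single test serves all institutions that distort the relevant odds by at most a given factor (Proposition 4).
- A regular two-state institution has an antidote if and only if a family of weighted averages of the value of perfect information is positive (Proposition 5).

The idea also has limits. No verifiable signal short of full revelation protects against all improvements in *unverifiable* information (Proposition 2). With more than two states, antidotes exist for an unregulated agent whose stakes are boundedly misweighted. With committed, evidence-dependent punishments, no test works for all private signals, already with three states (Proposition 6).

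### 1.1 Related Literature

**The Chilling Effect.** Kaplow (2011) studies the balance between deterrence and chilling. KRS, the closest paper to ours, show that this balance can give verifiable information negative value. For general signals they give a sufficient condition for better unverifiable information to help, and an example in which a Blackwell improvement of it hurts. They do not offer a remedy for harmful verifiable information.

**Harmful Information.** Hirshleifer (1971), Morris and Shin (2002), and Prat (2005) give other reasons why information can hurt. Xu (2024) shows that a principal who can delegate to a misaligned expert may want to restrict a public prediction. Such restrictions must be tailored to the environment, as in Kamenica and Gentzkow (2011). An antidote adds information and needs little tailoring.

Whitmeyer (2023) shows that, in a broad class of updating rules, only Bayes' rule is strictly Blackwell monotone. Iqbal and Rainforth (2026) state the convexity criterion of our Lemma 1 for fixed decision rules, and note that averaging over rules can sometimes restore it. We restore it by changing what is observed.

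**Background Noise.** Pomatto, Strack, and Tamuz (2020) and Mu, Pomatto, Strack, and Tamuz (2020) show that independent, heavy-tailed noise can create stochastic dominance between gambles. The former build their noise from a geometric sum, and the latter characterize the noise that is needed through its exponential tail. Mu et al. (2021) use related transforms to compare experiments in large samples. We borrow two ideas from this work. Moments show that thin tails cannot suffice, and diffuse noise can turn a positive transform into a pointwise inequality. These papers rank gambles or experiments for well-behaved decision makers. We start from Blackwell-ranked experiments and ask when a badly behaved institution respects the whole ranking.

## 2 Model

The players are a designer ("she"), an agent ("he"), and a court ("it").

**Project Quality and Information.** The project is good ($\theta=1$) with probability $\beta\in(0,1)$ and bad ($\theta=-1$) otherwise. Everyone observes a verifiable signal $X$. Only the agent observes an unverifiable signal $Y$. Signals have arbitrary distributions. All of them, including any added test, are independent conditional on $\theta$.

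A signal is *inconclusive* if its distributions in the different states are mutually absolutely continuous. We identify an inconclusive verifiable signal $N$ with its likelihood ratio, bad over good. Unless stated otherwise, $\mathbb E$ and $\mathbb P$ condition on a good project. Thus $N$ can be any positive random variable with $\mathbb EN=1$, and observing two signals multiplies their ratios.

**Agent.** The agent acts ($a=1$) or not ($a=0$). With probability $\gamma\in(0,1)$ he is unbiased ($u$) and receives $a\theta$. Otherwise he is biased ($b$) and receives $a$. His type is private and independent of everything else. If he acts and the project is bad, he also bears a punishment $F\ge0$.

**Court.** After a failure, the court sees the verifiable evidence $x$ and chooses $F\in[0,\overline F(x)]$. It gains $F$ if the agent is biased and loses $\lambda F$ otherwise, where $\lambda>0$. Its standard of proof is $\overline\gamma=1/(1+\lambda)$. As in KRS, $\gamma>\overline\gamma$.

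**Designer.** The designer receives $a\theta$ and chooses the maximum punishment $\overline F(x)\ge 0$. We also consider the *commitment* case, in which she chooses $F(x)$ herself and $\gamma$ is unrestricted.

**Welfare.** Welfare $W(X)$ is the designer's expected payoff, taking the supremum over her choices and over continuation equilibria at each realization of the evidence.

**Definition.** Fix $Y$ and the distribution of types. An inconclusive verifiable signal $N$ is an *antidote* if, at every prior, $W(N,X')\ge W(N,X)$ whenever $X'$ is Blackwell more informative than $X$.

**On the Maximum Punishment.** Letting $\overline F$ depend on $x$ follows the treatment of general signals in the appendices of KRS. We do not cover a designer who must choose a single cap for all realizations and reoptimizes it when $X$ changes.

## 3 Analysis

We reduce the game to a function of the public belief and then ask which tests make that function convex. Proofs are in the appendices.

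### 3.1 Court's Best Response

Fix the evidence. Let $a^\omega$ be the probability that type $\omega$ acts when the project is bad. The court is willing to convict if and only if

$$a^u\le\eta\, a^b,\qquad\text{where }\ \eta:=\frac{1-\gamma}{\lambda\gamma}<1. \tag{1}$$

If nobody acts, (1) holds and an off-path belief supports conviction.

### 3.2 Agent's Best Response

Let $z$ be the odds of a bad project given the verifiable evidence. Let $L$ be the likelihood ratio of $Y$, good over bad. Facing expected punishment $F$, the agent acts when $L$ exceeds a cutoff:

$$z(F+1)\ \text{ if unbiased},\qquad z(F-1)\ \text{ if biased}. \tag{2}$$

He may mix at the cutoff. The gap between the cutoffs is $2z$ whatever the punishment, so bad news makes the types harder to govern with one rule.

### 3.3 Designer's Best Response

Call $(F,a^u,a^b)$ *feasible* if both types follow (2) and either $F=0$ or (1) holds. Every equilibrium outcome is feasible, and the cap $\overline F=F$ supports any feasible outcome. Under commitment, condition (1) is dropped.

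Let $G$ be the distribution of $L$ when the project is bad, and let $Q(q)=\inf\{l:G(L>l)\le q\}$ be its nonincreasing quantile function. Type $\omega$ acts on the quantiles $q<a^\omega$. Let $g=1-\int L\,dG$ be the probability that $Y$ conclusively identifies a good project. Welfare, divided by the public probability of a good project, is

$$v(z)=g+\sup_{\text{feasible}}\left\{\gamma\int_0^{a^u}(Q(q)-z)\,dq+(1-\gamma)\int_0^{a^b}(Q(q)-z)\,dq\right\}. \tag{3}$$

This function is Borel, since the supremum over $F\le n$ is upper semicontinuous for each $n$.

Write $V(\mu)$ for welfare at public belief $\mu$, so that $v(z)=(1+z)V(1/(1+z))$. We have $-1\le V(\mu)\le\mu$, $V(0)=0$, and $V(1)=1$. Define

$$v_N(z):=\mathbb E\,v(zN).$$

The following standard criterion applies.

**Lemma 1.** *Let $V$ be any bounded Borel function that is upper semicontinuous at $0$ and $1$. An inconclusive signal $N$ is an antidote if and only if $v_N$ is convex on $(0,\infty)$.*

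### 3.4 A Test of Random Length

For $p>0$, the test $N_p$ draws a public precision $\tau$ from the exponential distribution with mean $1/(2p(p+1))$. It then reports a normal signal with mean $\theta$ and variance $1/\tau$. Equivalently, it watches a Brownian motion with drift $\theta$ for the random time $\tau$.

**Lemma 2.** *The likelihood ratio $N_p$ has density*

$$f(n)=K\min\{n^{p-1},\,n^{-p-2}\},\qquad K=\frac{p(p+1)}{2p+1}.$$

*For any Borel $v$ with $|v(z)|\le C(1+z)$, the function $v_{N_p}$ has a locally absolutely continuous derivative, and almost everywhere*

$$z^2v_{N_p}''(z)=p(p+1)\,\big[v_{N_p}(z)-v(z)\big]. \tag{4}$$

Equation (4) is the classical resolvent equation of geometric Brownian motion. Its economic content is that *if the test is harmless at every belief, then so is all further verifiable information*. A comparison over all pairs of signals reduces to one comparison: the test against no test.

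### 3.5 Signal Precision

**Proposition 1.** *Let $0<p\le\min\{1/2,\overline\gamma\}$. For every prior, every $\gamma>\overline\gamma$, and every unverifiable signal $Y$,*

$$W(N_p,X')\ \ge\ W(N_p,X)\ \ge\ W(X)$$

*whenever $X'$ is Blackwell more informative than $X$. Under commitment, the same holds for all $p\le1/2$ and all $\gamma$.*

The test points to the true state with probability $(p+1)/(2p+1)$. For $\overline\gamma=1/2$ we may take $p=1/2$, which gives $3/4$.

To see why the test is harmless, start with commitment and set $F=2$. The biased agent then acts efficiently, while the unbiased agent demands odds of three to one. If $p\le1/2$, the test results that stop him are, on average, bad enough to justify stopping. Even this chilled agent does at least as well with the test as an efficient agent does without it.

A court adds a difficulty. It punishes only if enough biased agents fail, so each efficient action of an unbiased agent may have to be accompanied by some reckless ones. Our proof pairs quantile $q$ of the biased type with quantile $\eta q$ of the unbiased type. The condition $p\le\overline\gamma$ ensures that the gain on the second pays for the loss on the first.

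The next result shows that the test needs heavy tails, and that its protection is confined to verifiable information.

**Proposition 2.** *Each of the following holds under commitment for every $\gamma$, and under a court for all $\gamma>\overline\gamma$ sufficiently close to $\overline\gamma$, where how close may depend on the signal.*

1. *Let $N$ be inconclusive with $\mathbb EN^s<\infty$ for all $s>0$. There is a binary $Y$ for which $N$ is not an antidote.*
2. *Let $X$ be any verifiable signal that does not reveal the state almost surely. There are a prior, a binary $Y$, and a Blackwell improvement of $Y$ that strictly lowers welfare.*

Part 1 covers normal signals of fixed precision and any fixed number of repetitions of the binary signal of KRS. Part 2 builds on their example with a three-valued unverifiable signal and shows that no choice of an imperfect record rules such examples out.

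## 4 Extensions

We first find all antidotes under commitment. We then leave the legal setting, and finally allow more than two states.

### 4.1 A Contracting Model

Let the designer commit to $F(x)\ge0$, and allow any distribution of types. Type $c$ gains $1$ from a success and loses $c$ from a failure, so his cutoff is $z(c+F)$. A population has *conflict at most $B$* if some interval of length $B$ contains its support and the designer's own value $c=1$. This allows overcautious types with $c>1$. The population of KRS has $c\in\{-1,1\}$ and conflict $2$.

For $\kappa>1$, let $H_\kappa$ be the test that reports one exponential waiting time, with rate $\kappa$ if the project is good and rate $1$ if it is bad.

**Proposition 3.** *Assume commitment, and let $B>0$ and $\kappa=1+B$.*

1. *An inconclusive signal is an antidote for every $Y$ and every population with conflict at most $B$ if and only if it is Blackwell equivalent to $(H_\kappa,S)$ for some conditionally independent signal $S$.*
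2. *With the two types of KRS, $H_\kappa$ is an antidote for every $Y$ and $\gamma$ if and only if $\kappa\ge3$.*

Thus $H_\kappa$ is the least informative antidote for the class in part 1, and every other one contains it. Necessity in part 1 uses an overcautious type. Part 2 shows that the rate is sharp without such types. At even odds, $H_3$ identifies the state with probability about $0.69$.

Optimality of the law is essential to the proof. After good news, the designer can raise the punishment so that every type's cutoff moves toward the previously efficient one. This makes good news valuable enough to offset the chilling that follows bad news.

### 4.2 Other Institutions

Keep two states, but allow any finite action set and any payoffs for the designer. An *institution* selects a possibly random action as a measurable function of the public belief and the private information $Y$, which may be spread over many people. It has *distortion at most $\kappa$* if its action is always optimal for the designer at some odds within a factor $\kappa$ of the true odds given all the information. No continuity, monotonicity, or rationality is required.

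**Proposition 4.** *Let $\kappa>1$. The test $N_p$ is an antidote for every two-state decision problem, every $Y$, and every institution with distortion at most $\kappa$ if and only if*

$$(p+1)(\kappa^p+\kappa^{-p}-1)\ \ge\ p\,(\kappa^{p+1}+\kappa^{-p-1}-1). \tag{5}$$

*For every $\kappa$, this holds when $p$ is small enough.*

For example, $N_{1/2}$ covers every distortion up to $5/2$.

Now drop all structure, and describe an institution only by a bounded Borel function $V$ of the public belief. The value of perfect information is

$$\ell(\mu)=\mu V(1)+(1-\mu)V(0)-V(\mu).$$

Call $V$ *regular* if, for some $\epsilon>0$ and nonzero $\alpha_0,\alpha_1$, we have $\ell(\mu)=\alpha_0\mu+O(\mu^{1+\epsilon})$ near $0$ and $\ell(\mu)=\alpha_1(1-\mu)+O((1-\mu)^{1+\epsilon})$ near $1$.

**Proposition 5.** *A regular $V$ has an antidote if and only if*

$$\int_0^1\ell(\mu)\,\mu^{s-2}(1-\mu)^{-s-1}\,d\mu>0\qquad\text{for all }s\in(0,1). \tag{6}$$

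Among regular institutions, this separates two reasons why information can hurt. If perfect information is weakly beneficial at every belief, the harm from partial information can always be cured. If perfect information is harmful at every belief, as when it destroys insurance in Hirshleifer (1971), no test cures it.

### 4.3 More than Two States

The definition of an antidote extends without change.

**Proposition 6.**

1. *Let there be $d\ge2$ states and finitely many actions, with designer payoff $w(a,\theta)$. An unregulated agent maximizes the expectation of $c_\theta w(a,\theta)$, where his private weights $c\in[1,\kappa]^d$ are independent of everything else and $\kappa>1$. Consider $d$ independent exponential clocks, one per state. The true state's clock has rate $1+(d-1)(\kappa-1)$ and the others have rate $1$. Observing all of them is an antidote for every $w$, every $Y$, and every distribution of $c$.*
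2. *In the commitment model with the types of KRS and $\gamma=1/2$, let there be one bad state and two good states. No inconclusive signal is an antidote for every $Y$.*

Part 1 includes an agent who shares the designer's payoffs but holds a boundedly wrong prior.

## 5 Applications

Consider again the hospital. Suppose that its protocol includes a period of monitoring, and that the resulting evidence is approximately Brownian. Monitoring for a fixed time leaves it exposed to the chilling effect of a better scanner. Drawing the duration from the distribution in Proposition 1 removes that exposure, provided the sources are conditionally independent. The hospital need not know how good its doctors' private judgment is.

Durations are bounded in practice, and Proposition 2 shows that the exact guarantee is then lost. An approximate one survives. Truncating $\tau$ at $\overline\tau$ changes the record with probability $e^{-2p(p+1)\overline\tau}$. Since $|V|\le1$, no improvement of $X$ can then lower welfare by more than four times this probability.

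Next, consider a procurement office with committed penalties. Suppose that sound suppliers complete a trial task at three times the hazard rate of unsound ones. With the types of KRS, recording the completion time is an antidote by Proposition 3. Recording only whether a deadline was met can fail to be one, by Proposition 2.

## 6 Conclusion

Whether verifiable information is of the wrong kind depends on what else is on the record. In the two-state liability model with evidence-dependent caps, one conditionally independent test of random length restores Blackwell's ranking for all other verifiable evidence. Under commitment, a single waiting time suffices.

We have not modeled the cost of the test. Finding the least informative antidotes under a court, and treating a single optimally chosen cap, remain open.

## Appendix A. Main Results: Proofs

### A.1 Proof of Lemma 1

Expected welfare from observing $N$ at belief $\mu$ is

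$$V_N(\mu)=\mathbb E\left[(\mu+(1-\mu)N)\,V\!\left(\frac{\mu}{\mu+(1-\mu)N}\right)\right].$$

On $(0,1)$ this equals $\mu\, v_N((1-\mu)/\mu)$, which is convex if and only if $v_N$ is. By Fatou's lemma, $V_N$ is upper semicontinuous at $0$ and $1$, so convexity extends to $[0,1]$.

By conditional independence, $W(N,X)$ is the expectation of $V_N$ at the posterior induced by $X$. If $V_N$ is convex, Jensen's inequality shows that $N$ is an antidote. If it is not, some binary split of some prior is strictly worse than an uninformative $X$. ∎

### A.2 Proof of Lemma 2

If the test reports $r$, its likelihood ratio is $e^{-2\tau r}$. For $-p<s<p+1$,

$$\mathbb EN_p^s=\mathbb E\,e^{2\tau s(s-1)}=\frac{p(p+1)}{(p+s)(p+1-s)}=\int_0^\infty n^sf(n)\,dn. \tag{7}$$

These moments determine the distribution of $\log N_p$, so $f$ is the density of $N_p$. Hence

$$v_{N_p}(z)=K\big[z^{-p}I_1(z)+z^{p+1}I_2(z)\big],$$

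where $I_1(z)=\int_0^z v(y)y^{p-1}dy$ and $I_2(z)=\int_z^\infty v(y)y^{-p-2}dy$. The terms in $v(z)$ cancel in the first derivative, leaving

$$v_{N_p}'(z)=K\big[-pz^{-p-1}I_1(z)+(p+1)z^pI_2(z)\big].$$

Differentiating again gives $z^2v_{N_p}''=p(p+1)v_{N_p}-K(2p+1)v$, which is (4). ∎

### A.3 Proof of Proposition 1

Write $N=N_p$. By Lemmas 1 and 2, both inequalities follow once we show that $v_N\ge v$. For $L\ge0$, define

$$\phi(L)=\mathbb E\big[(L-N)\mathbf 1\{3N<L\}\big],\qquad \chi(L)=\mathbb E\big[N\mathbf 1\{N\le L\}\big].$$

**Claim 1.** *If $p\le1/2$, then $\phi(L)\ge(L-1)^+$.*

*Proof.* Clearly $\phi\ge0$. Let $m=L/3>0$. The function $n^{p+2}f(n)$ is nondecreasing. So, conditional on $N\ge m$, the variable $N$ dominates in likelihood ratio the distribution with density proportional to $n^{-p-2}$ on $[m,\infty)$. That distribution has mean $(1+1/p)m\ge L$. Therefore

$$\phi(L)-(L-1)=\mathbb E\big[(N-L)\mathbf 1\{N\ge m\}\big]\ge0.\qquad ∎$$

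**Claim 2.** *If $p\le\min\{1/2,\overline\gamma\}$, then $\lambda\chi\le\phi$.*

*Proof.* Note that $\lambda\le1/p-1$. For $L\le3$, direct integration and the bound $f(n)\le Kn^{p-1}$ give

$$\phi(L)=3^{-p}\left(\frac1p+\frac23\right)\frac{KL^{p+1}}{p+1},\qquad \chi(L)\le\frac{KL^{p+1}}{p+1}.$$

For $p\le1/2$ we have $3^{-p}(1+2p/3)\ge(1-1.1p)(1+2p/3)\ge1-p$. This proves the claim on $[0,3]$. For $L>3$,

$$\phi'(L)\ge\mathbb P(N<1)=K/p\ge\lambda KL^{-p-1}=\lambda\chi'(L).\qquad ∎$$

**Claim 3.** *Under a court, for every $y>0$,*

$$v(y)\ge g+\int_0^1(Q(q)-y)\Big[\gamma\mathbf 1\{Q(q)>3y\}+(1-\gamma)\mathbf 1\{Q(\eta q)\ge y\}\Big]dq.$$

*Proof.* Set $\overline F=2$. The court's best responses maximize $F(\eta a^b-a^u)$ over $[0,2]$. A type with cutoff $s$ has best responses $a\in[G(L>s),G(L\ge s)]$. These correspondences have closed graphs and nonempty convex values, so Kakutani's theorem gives an equilibrium.

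The unbiased cutoff lies in $[y,3y]$. That type acts when $Q(q)>3y$ and never when $Q(q)<y$, which gives the first term.

The biased cutoff is at most $y$, so that type acts whenever $Q(q)>y$. We show that he acts only if $Q(\eta q)\ge y$. If $F=2$, he acts only if $Q(q)\ge y$, and $Q(\eta q)\ge Q(q)$. If $F<2$, the court's optimality requires $\eta a^b\le a^u$. Then $q<a^b$ implies $\eta q<a^u$, and hence $Q(\eta q)\ge y$. The second term therefore counts all his efficient actions and every inefficient action he might take. ∎

**Completing the proof.** Fix $z$ and any feasible $(F,a^u,a^b)$ at $z$. Let $R=Q/z$ and

$$\xi(q)=\mathbb E\big[(R(q)-N)\mathbf 1\{N\le R(\eta q)\}\big].$$

Applying Claim 3 at $y=zN$ and taking expectations,

$$\frac{v_N(z)-g}{z}\ge\gamma\int_0^1\phi(R(q))\,dq+(1-\gamma)\int_0^1\xi(q)\,dq.$$

We bound $\xi$ in two ways. First, $\xi(q)\ge R(q)-1$, because $R(q)-N<0$ on the omitted event. Second, $\xi(q)\ge-\chi(R(\eta q))\ge-\phi(R(\eta q))/\lambda$ by Claim 2.

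Use the first bound for $q<a^b$ and the second for $q>a^b$. Since $(1-\gamma)/(\lambda\eta)=\gamma$, a change of variables gives

$$\frac{v_N(z)-g}{z}\ge(1-\gamma)\int_0^{a^b}(R-1)\,dq+\gamma\left[\int_0^1\phi(R)\,dq-\int_{\eta a^b}^{\eta}\phi(R)\,dq\right].$$

If $F=0$, then $a^b=1$ and the interval $(\eta a^b,\eta)$ is empty. If $F>0$, then by (1) it is disjoint from $(0,a^u)$. In both cases, Claim 1 shows that the bracket is at least $\int_0^{a^u}(R-1)\,dq$. Taking the supremum in (3) yields $v_N(z)\ge v(z)$.

Under commitment, set $F=2$ after every test result. Claim 1 and Jensen's inequality give

$$\frac{v_N(z)-g}{z}\ge\int_0^1\big[\gamma\phi(R)+(1-\gamma)\mathbb E(R-N)^+\big]dq\ge\int_0^1(R-1)^+dq\ge\frac{v(z)-g}{z}.\qquad ∎$$

### A.4 Proof of Proposition 2

**An example.** We may specify $G$ as any finite measure on $[0,\infty)$ with finite positive first moment. Normalizing its mass and mean to one rescales $v$ and $z$ by positive constants, and the prior absorbs the rescaling of $z$.

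Let $0\le L_1<m$ and $L_2=L_1+2m$. Put weight $M$ on $L_1$ and weight $1$ on $L_2$, where

$$(1-\gamma)M(m-L_1)>4\gamma L_2.$$

Under commitment,

$$v(z)=M(L_1-z)^++(L_2-z)^+\big(1-\gamma\mathbf 1\{z>m\}\big). \tag{8}$$

To verify this, consider three ranges.

- If $z\le L_1$, then $F=0$ attains the first best.
- If $L_1<z\le m$, then $F=L_2/z-1$ attains it, because the cutoffs are $L_2$ and $L_2-2z\ge L_1$.
- If $z>m$, any $F$ under which the unbiased type acts on $L_2$ makes the biased type act on $L_1$. That costs more than $\gamma L_2$. Otherwise the loss is at least $\gamma(L_2-z)^+$, and $F=2$ attains this bound.

The same outcomes are feasible under a court, except that in the middle range the unbiased type acts on $L_2$ with probability $\eta$. This costs at most $\gamma(1-\eta)L_2$, which vanishes as $\gamma\downarrow\overline\gamma$.

For any signals, welfare under a court is at most welfare under commitment, and the latter is continuous in $\gamma$. So if an improvement that starts from this example strictly lowers commitment welfare at $\gamma=\overline\gamma$, it also lowers welfare under a court for nearby $\gamma$. It suffices to treat commitment.

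**Part 1.** Take $L_1=0$ and $m=1$, and let $r(z)=v(z)-(2-z)$. Then $r$ equals $0$ on $(0,1]$, equals $-\gamma(2-z)$ on $(1,2]$, and equals $z-2$ thereafter. By dominated convergence, $\mathbb E\,r(zN)=o(z)$ as $z\to0$.

If $v_N$ were convex, then $\mathbb E\,r(zN)$ would be convex with value and slope zero at the origin, and hence nonnegative. But for $s>1$,

$$\int_0^\infty\mathbb E\,r(zN)\,z^{-s-1}dz=\mathbb EN^s\int_1^\infty r(y)y^{-s-1}dy.$$

The right side is negative for large $s$, a contradiction.

**Part 2.** Let $Z$ be the likelihood ratio of $X$, so that $\mathbb P(0<Z<\infty)>0$. There is an $m>0$ with

$$\limsup_{\epsilon\downarrow0}\ \mathbb P(m-\epsilon<Z\le m)/\epsilon>0.$$

Otherwise the distribution function of $Z$ would be continuous with zero left derivative throughout $(0,\infty)$, and hence constant there.

Choose $L_1\in(0,m)$ that is not an atom of $Z$, and take $Y$ from the example. Choose the prior so that welfare is proportional to $\mathbb E\,v(Z)$. Let $Y'$ split $L_1$ into $L_1\pm2\epsilon$, each with weight $M/2$, where $2\epsilon<L_1$ and $6\epsilon\le m-L_1$. This is a Blackwell improvement with the same normalization. Call its value function $\tilde v$.

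The first best rises by at most $M\epsilon\mathbf 1\{|z-L_1|<2\epsilon\}$. Now let $z>m-\epsilon$. If the unbiased type acts on $L_2$, the biased type acts on $L_1+2\epsilon$. This costs at least $(1-\gamma)M(m-L_1)/4>\gamma L_2$. So the loss from the first best is at least $\gamma(L_2-z)^+$ in every case. Comparing with (8),

$$\mathbb E[\tilde v(Z)-v(Z)]\le M\epsilon\,\mathbb P(|Z-L_1|<2\epsilon)-\gamma(L_2-m)\,\mathbb P(m-\epsilon<Z\le m).$$

The first term is $o(\epsilon)$. By the choice of $m$, the right side is negative for some small $\epsilon$. ∎

## Appendix B. Extensions: Proofs

### B.1 Proof of Proposition 3

At waiting time $t$, the likelihood ratio is $H_\kappa=J/\kappa$, where $J=e^{Bt}$. For $j\ge1$ we have $\mathbb P(J>j)=j^{-\kappa/B}$ and $\mathbb E[J\mid J>j]=\kappa j$. Consequently,

$$\mathbb E\big[(L-zJ)\mathbf 1\{L\ge\kappa zJ\}\big]=(L-\kappa z)^+. \tag{9}$$

Indeed, if $L<\kappa z$ the event is empty. Otherwise $L-zJ$ has mean zero on its complement.

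Let

$$\bar v(z)=\mathbb E\,v(zJ)=\frac\kappa B\,z^{\kappa/B}\int_z^\infty v(y)\,y^{-\kappa/B-1}dy,\qquad D(z)=\frac{\bar v(z)-v(z)}{z}.$$

Then $\bar v$ is locally absolutely continuous, with $\bar v'=(\kappa/B)D$ almost everywhere. Where $v$ has locally bounded variation, differentiating $v=\bar v-zD$ gives an identity of measures:

$$z\,dD=\frac DB\,dz-dv. \tag{10}$$

By Lemma 1, $H_\kappa$ is an antidote if and only if $\bar v$ is convex.

**Sufficiency.** Let $[\underline c,\underline c+B]$ contain $1$ and all types. Break ties in the designer's favor. Welfare is then upper semicontinuous in $F$, and no $F>1-\underline c$ improves on $1-\underline c$. So an optimal $F$ exists at each $z$. Let $h(z)$ be the resulting probability of acting on a bad project.

*Step 1: $v$ is nonincreasing, and $-v'(z)\ge h(z)$ wherever $v$ is differentiable.* Let $z'<z$, and use the punishment $F+z/z'-1$ at $z'$. A type's cutoff $s=z(c+F)$ becomes

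$$s'=z+\frac{z'}{z}(s-z).$$

Let indifferent agents act if and only if $L\ge z$, both before and after the change. Every cutoff moves toward $z$. So the change adds actions only where $L\ge z$ and removes them only where $L<z$. If $h'$ is the new probability of acting on a bad project, then

$$v(z')\ge v(z)+(z-z')h'.$$

As $z'\uparrow z$, actions converge pointwise, so $h'\to h(z)$.

*Step 2: $D(z)\ge-Bh(z)$.* The punishment $1-\underline c$ puts every cutoff at odds $y$ in $[y,\kappa y]$. Hence $v(y)\ge g+\int(L-y)\mathbf 1\{L\ge\kappa y\}\,dG$. By (9),

$$\bar v(z)\ge g+\int(L-\kappa z)^+dG\ge v(z)-Bzh(z).$$

The last inequality evaluates $L-\kappa z$ under the optimal actions at $z$.

By the two steps, the absolutely continuous part of the right side of (10) is nonnegative. Its singular part is nonnegative because $v$ is nonincreasing. So $\bar v$ is convex. Averaging over an independent $S$ preserves convexity.

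**Necessity.** Let every agent have $c=\kappa$, and let $Y$ be uninformative. Then $v(z)=(1-z)\mathbf 1\{\kappa z\le1\}$.

If $N$ is an antidote, $v_N$ is convex, with limits $1$ at zero and $0$ at infinity. So $v_N(z)=\int(k-z)^+\nu(dk)$ for a positive measure $\nu$ on $(0,\infty)$ with $\int k\,\nu(dk)=1$. Draw $k$ from $k\,\nu(dk)$, independently of $H_\kappa$, and set $S=1/k$. Then $v_N(z)=\mathbb E(1-zS)^+$. By (9), $\mathbb E\,v(zH_\kappa)=(1-z)^+$. Therefore

$$\mathbb E\,v(zN)=\mathbb E\,v(zH_\kappa S)\quad\text{for all }z.$$

These expectations determine the distribution. If $N$ has distribution function $\Phi$ and $m=1/(\kappa z)$, then

$$\kappa m\,\mathbb E\,v(zN)=Bm\,\Phi(m)+\int_0^m\Phi.$$

Let $I(m)$ be the integral over $[0,m]$ of the difference between the distribution functions of $N$ and $H_\kappa S$. It solves $BmI'+I=0$ almost everywhere, so $I(m)=Cm^{-1/B}$. Since $I(0+)=0$, we get $I=0$.

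Thus $N$ and $H_\kappa S$ have the same distribution. In particular $\mathbb ES=1$, so $S$ is a signal, and $N$ is equivalent to $(H_\kappa,S)$.

**Part 2.** Part 1 covers $\kappa\ge3$. If $B<2$, take example (8) with $\gamma(1+L_1/m)>B$. On $(L_1,m)$ we have $v(z)=L_2-z$, so (10) reads $zD'=D/B+1$. Moreover $\bar v(m)\le(1-\gamma)(L_2-m)$, which gives

$$D(m-)\le-\gamma(1+L_1/m)<-B.$$

Hence $\bar v$ is strictly concave just below $m$. ∎

### B.2 Proof of Proposition 4

**Reduction to two actions.** List the distinct payoff pairs $(A_j,-C_j)$, $j=0,\dots,k$, of actions that are optimal at some interior belief. The first coordinate is the payoff in the good state. Order them so that $A_j$ and $C_j$ strictly increase. The slopes $t_j=(A_j-A_{j-1})/(C_j-C_{j-1})$ are then nonincreasing.

A realization of $Y$ with $0<L<\infty$ contributes

$$LA_0-zC_0+\sum_{j=1}^k(C_j-C_{j-1})(Lt_j-z)\,a_j(z)$$

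to $v(z)$, where $a_j(z)$ is the probability of an action with index at least $j$. Bounded distortion means that $a_j=1$ if $z<Lt_j/\kappa$ and $a_j=0$ if $z>\kappa Lt_j$. Conclusive information leads to optimal actions. So conclusive realizations of $Y$ contribute affine terms, and $V$ satisfies the hypothesis of Lemma 1.

After rescaling, Lemma 2 shows that it suffices to prove $\mathbb E\,e(zN_p)\ge(1-z)^+$ for every function $e(y)=(1-y)a(y)$ with $a\in[0,1]$, $a=1$ below $1/\kappa$, and $a=0$ above $\kappa$. The smallest such function is

$$\underline e(y)=(1-y)\,\mathbf 1\{y<1/\kappa\ \text{ or }\ 1<y\le\kappa\}.$$

Direct integration, together with the substitution $y\mapsto1/y$, gives

$$\Gamma:=\int_0^\infty\underline e(y)\,y^{p-1}dy=\int_0^\infty\big[\underline e(y)-(1-y)\big]y^{-p-2}dy=\frac{\kappa^p+\kappa^{-p}-1}{p}-\frac{\kappa^{p+1}+\kappa^{-p-1}-1}{p+1}.$$

So (5) says that $\Gamma\ge0$.

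**Sufficiency.** Let $f_z$ be the density of $zN_p$. The ratio $f_z(y)/y^{p-1}$ is nonincreasing, while $\underline e$ is nonnegative below $1$ and nonpositive above. Hence $\mathbb E\,\underline e(zN_p)\ge f_z(1)\Gamma\ge0$.

Likewise, $f_z(y)y^{p+2}$ is nondecreasing, while $\underline e(y)-(1-y)$ is nonpositive below $1$ and nonnegative above. Hence $\mathbb E\,\underline e(zN_p)-(1-z)\ge f_z(1)\Gamma\ge0$.

**Necessity.** Some institution with two actions and uninformative $Y$ has $v=\underline e$. For $z>\kappa$ it has $v_{N_p}(z)=K\Gamma z^{-p}$, which is strictly concave if $\Gamma<0$.

Finally, as $p\to0$ the left side of (5) tends to $1$ and the right side to $0$. ∎

### B.3 Proof of Proposition 5

We may take $\epsilon<1$. Let $k(z)=V(1)+zV(0)-v(z)=(1+z)\,\ell(1/(1+z))$. By Lemma 1, $N$ is an antidote if and only if $k_N(z)=\mathbb E\,k(zN)$ is concave.

By regularity, $k$ is bounded, and for all $z>0$,

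$$|k(z)-\alpha_1z|\le Cz^{1+\epsilon},\qquad|k(z)-\alpha_0|\le Cz^{-\epsilon}. \tag{11}$$

The integral in (6) equals $\hat k(s):=\int_0^\infty k(z)z^{-s-1}dz$.

**Necessity.** If $k_N$ is concave, then it is nondecreasing, because it is bounded on $(0,\infty)$. Its limits at zero and infinity are $0$ and $\alpha_0\ne0$. So it is nonnegative and not identically zero. For $s\in(0,1)$,

$$0<\int_0^\infty k_N(z)z^{-s-1}dz=\mathbb EN^s\cdot\hat k(s).$$

**Sufficiency.** Let $\bar k=k_{N_1}$ and $\sigma=2(k-\bar k)$. By Lemma 2, $z^2\bar k''=-\sigma$. By (7) and (11),

$$|\sigma(z)|\le C'\min\{z^{1+\epsilon},z^{-\epsilon}\}.$$

So $\hat\sigma(s)=\int\sigma(e^y)e^{-sy}dy$ is continuous on $(-\epsilon,1+\epsilon)$. For $s\in(0,1)$, (7) gives

$$\hat\sigma(s)=s(1-s)\,\mathbb EN_1^s\cdot\hat k(s)>0.$$

By (11), this tends to $\alpha_0$ as $s\to0$ and to $\alpha_1$ as $s\to1$. Both limits are nonzero, hence positive. Therefore $\hat\sigma>0$ on $[-\delta,1+\delta]$ for some $\delta\in(0,\epsilon)$.

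Let $\log S$ have density proportional to $e^{-\psi}$, where

$$\psi'(t)=\min\{\max\{t/n,-\delta\},\,1+\delta\}.$$

Then $\mathbb ES<\infty$. With $t=-\log z$, the expectation $\mathbb E\,\sigma(zS)$ is a positive multiple of

$$\int\sigma(e^y)\,e^{-[\psi(t+y)-\psi(t)]}\,dy.$$

Since $\psi'$ is $(1/n)$-Lipschitz with values in $[-\delta,1+\delta]$, this integral differs from $\hat\sigma(\psi'(t))$ by at most

$$\int|\sigma(e^y)|\,\max\{e^{\delta y},e^{-(1+\delta)y}\}\,\min\{1,y^2/(2n)\}\,dy.$$

This bound does not depend on $t$ and vanishes as $n\to\infty$.

For large $n$, therefore, $\mathbb E\,\sigma(zS)>0$ for all $z$. The continuous function $\mathbb E\,\bar k(zS)$ has distributional second derivative $-\mathbb E\,\sigma(zS)/z^2$, so it is concave. Taking $S$ independent of $N_1$, the signal $N_1S/\mathbb ES$ is an antidote. ∎

### B.4 Proof of Proposition 6

**Part 1.** Let $\rho=(d-1)(\kappa-1)$. In this part, expectations refer to the measure under which all clocks $t_i$ have rate $1$. Relative to it, the likelihood of state $i$ is $(1+\rho)J_i$, where $J_i=e^{-\rho t_i}$. The $J_i$ are independent, with distribution function $j^{1/\rho}$ on $[0,1]$.

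For $x\in\mathbb R_+^d$, define

$$U(x)=\mathbb E\max_a\sum_ix_iJ_i\,w(a,i).$$

Let $U_i$ be the same expression with $J_i$ replaced by $1$. All these functions are convex.

At an unnormalized belief $\pi$, the agent chooses the maximizer $a^*$ for $x_i=c_i\pi_i$. Payoff-relevant ties have probability zero. Put $T_i=\mathbb E[x_iJ_iw(a^*,i)]$, so that $\sum_iT_i=U$. If $x_i>0$, the envelope theorem and the formula

$$U(x)=\frac1\rho\,x_i^{-1/\rho}\int_0^{x_i}U_i(y,x_{-i})\,y^{1/\rho-1}dy$$

give $T_i=x_i\,\partial U/\partial x_i=(U_i-U)/\rho$. If $x_i=0$, then $T_i$ and $U_i-U$ are both zero.

Let $\bar c=\max_ic_i$ and $\omega_i=(\bar c/c_i-1)/\rho$. Then $\omega_i\ge0$ and $\sum_i\omega_i\le1$. The designer's payoff is

$$(1+\rho)\sum_i\frac{T_i}{c_i}=\frac{1+\rho}{\bar c}\left[\Big(1-\sum_i\omega_i\Big)U+\sum_i\omega_iU_i\right],$$

which is convex in $\pi$. A realization of $Y$ multiplies $\pi$ coordinatewise by its likelihoods. Integrating over $Y$ and $c$ preserves convexity, and Jensen's inequality completes the proof.

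**Part 2.** In this part, expectations condition on the bad state. Let $O_1,O_2>0$ be the candidate test's likelihood ratios for the two good states against the bad one. Both have mean one.

For $k,\delta>0$, let $Y$ have three realizations. Choose the prior and $Y$ so that their joint probabilities are proportional to $(1,3,3)$ in the bad state, $(k,3\delta,0)$ in the first good state, and $(0,0,3\delta)$ in the second. The agent's odds of success are then $kO_1$, $\delta O_1$, or $\delta O_2$. Welfare is proportional to

$$\mathbb E\big[(kO_1-1)^++3(\delta O_1-1)^++3(\delta O_2-1)^+-\Lambda\big],$$

where $\Lambda$ is the loss from the first best. Setting $F=2$ shows that $0\le\Lambda\le7$.

Let $m_0=\max\{O_1,O_2\}$. If $\delta m_0\le1/2$, then

$$\Lambda=\tfrac12(kO_1-1)^+\,\mathbf 1\{kO_1<2+\delta m_0\}.$$

Indeed, if $kO_1\ge2+\delta m_0$, then $F=1+\delta m_0$ attains the first best. Otherwise, letting the unbiased type act on the first realization makes the biased type act at odds $\delta m_0$. That costs at least $3/4$, which exceeds the displayed loss. Keeping the unbiased type inactive costs at least the displayed loss, and $F=2$ attains it.

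Now add a binary verifiable signal. One of its outcomes is certain in the second good state and has probability $1/T$ in each of the other two states. It multiplies $O_2$ by $S\in\{T,0\}$. Let $m_1=\max\{O_1,SO_2\}$. Then

$$\mathbb E[m_1\mid O_1,O_2]=O_1+(O_2-O_1/T)^+\ge m_0,$$

with strict inequality if $TO_2>O_1$. Fix $T>1$ so that this event has positive probability.

As $\delta\to0$, integrability implies that the added signal raises the first best by $o(\delta)$. It also implies that the event $\delta\max\{O_1,TO_2\}>1/2$ has probability $o(\delta)$. Both estimates are uniform in $k$.

Off that event, we integrate the change in $\Lambda$ over $k\in[1/R,R]$ against $dk/k$. For $i=0,1$, the quantity

$$\frac1\delta\int_{1/R}^R(kO_1-1)\,\mathbf 1\{2\le kO_1<2+\delta m_i\}\,\frac{dk}{k}$$

is at most $m_i$ and converges to $\tfrac12m_i\mathbf 1\{O_1/R\le2<RO_1\}$. By dominated convergence, the integrated change in welfare, in the units above, is

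$$-\frac\delta4\,\mathbb E\big[(m_1-m_0)\mathbf 1\{O_1/R\le2<RO_1\}\big]+o(\delta).$$

For large $R$ and then small $\delta$, this is negative. So for some $k$ the added signal strictly lowers welfare. ∎
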